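\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remk}[prop]{Remark}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Lower Bounds on Eigenvalue Fluctuations for Random Matrices with Dependent Stable Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine how well the largest eigenvalue of an $N\times N$ Hermitian matrix can concentrate when its entries form a mean zero $\al$-stable vector, $1<\al<2$, with arbitrary dependence. A relative deviation of size $\eps\le1/2$ always has probability at least $ce^{-CN\eps^2}$, with constants depending only on $\al$, and an ensemble with rank one jumps attains this bound up to the constants. The best possible relative fluctuation is thus $N^{-1/2}$, and the Tracy--Widom scale $N^{-2/3}$ never occurs. At a distance from the origin at least comparable to the natural scale of the matrix, the lower bound holds for every eigenvalue and for strictly stable matrices of any index $0<\al<2$, assumed symmetric if $\al=1$.
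\end{abstract}

\section{Introduction and Statements of Results:}

Heavy tailed random matrices with independent entries are by now well understood. For Wigner matrices with entries in the domain of attraction of an $\al$-stable law, the largest eigenvalue has a Fr\'echet limit (Soshnikov \cite{So}). It therefore fluctuates on the scale of its own size, whereas the relative scale for the GUE is $N^{-2/3}$ (Tracy and Widom \cite{TW}). The spectral measure converges (Ben Arous and Guionnet \cite{BG}), its linear statistics fluctuate on the scale $N^{-1/2}$ (Benaych-Georges, Guionnet and Male \cite{BGM1}), and its large deviations have speed $N$ (Bordenave, Guionnet and Male \cite{BGM2}).

Much less is known without independence. Unitarily invariant stable ensembles appear in Benaych-Georges \cite{Be}, Cabanal-Duvillard \cite{Ca}, and Kieburg and Zhang \cite{KZ}. Houdr\'e and Xu \cite{HX} allowed the entries to form an arbitrary stable vector. Using an inequality of Houdr\'e and Marchal \cite{HM}, they bounded the probability that the largest eigenvalue exceeds its median by $\delta$. Their bound is a constant times $\delta^{-\al}$ times the total mass of the spherical component of the L\'evy measure \cite[Theorem 1.7]{HX}, and it has the right order for iid entries. This leaves open how much better the concentration can be for other spherical components and, in particular, whether some dependence makes a stable matrix as rigid as the GUE.

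We answer this question for mean zero matrices with $1<\al<2$. Dependence can bring the relative fluctuation of the largest eigenvalue down to $N^{-1/2}$, and no further. For comparison, the general method of Chatterjee \cite{Ch}, applied by dilating $N^2$ independent entries, gives a lower bound of order $N^{-1}$. Our main step is to show that, up to an error which is small in operator norm, it is enough to dilate $O(N)$ variables, whatever the dependence.

Let us fix the notation. Let $\mathcal H_N$ be the space of $N\times N$ Hermitian matrices, with the operator norm $\|\cdot\|$, its unit sphere $S$, and the semidefinite order $\preceq$. For $A\in\mathcal H_N$, let $|A|=(A^2)^{1/2}$, and let $\lmax(A)=\lambda_1(A)\ge\dots\ge\lambda_N(A)$ be the eigenvalues. A random element $X$ of $\mathcal H_N$ is $\al$-stable, $0<\al<2$, if it is infinitely divisible without Gaussian component and has L\'evy measure
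\begin{equation}\label{levy}
\nu(B)=\int_S\sigma(d\xi)\int_0^\infty{\bf 1}_B(r\xi)\frac{dr}{r^{1+\al}},
\end{equation}
where $\sigma\ne0$ is a finite measure on $S$. The matrices of \cite{HX} with a non-random profile are of this form, since a change of sphere only reweights $\sigma$. We call $X$ {\it symmetric} if $-X$ has the same law. We call $X$ {\it centered} if it is strictly stable and, when $\al=1$, symmetric. For $\al>1$, this just means that $\E X=0$. The characteristic function of a centered $X$ is
\begin{equation}\label{cf}
\E e^{i\tr(HX)}=\exp\Big\{\int_S\Psi(\tr(H\xi))\,\sigma(d\xi)\Big\},\qquad H\in\mathcal H_N,
\end{equation}
where $\Psi(u)=\int_0^\infty(e^{iur}-1-iur{\bf 1}_{\{\al>1\}})r^{-1-\al}dr$ if $\al\ne1$, and $\Psi(u)=\int_0^\infty(\cos ur-1)r^{-2}dr$ if $\al=1$.

The natural scale of $X$ is
\begin{equation}\label{M}
M=\Big\|\int_S|\xi|^\al\sigma(d\xi)\Big\|^{1/\al},
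\end{equation}
which does not depend on the choice of sphere. For example, a Wigner matrix with symmetric stable entries of scale $N^{-1/\al}$ has $M$ of order one, as does the bulk of its spectrum. Unless otherwise indicated, $c$ and $C$ denote positive constants which depend only on $\al$ and may change from line to line.

Our first result applies to every eigenvalue.

\begin{theo}\label{all}
Let $0<\al<2$ and $\eta>0$. There is a constant $C(\al,\eta)$ such that, for every $N$, every centered $\al$-stable $X$ in $\mathcal H_N$, every $1\le k\le N$, every $|t|\ge\eta M$ and every $0<\eps\le1/2$,
\begin{equation}\label{main}
\PP\big(|\lambda_k(X)-t|\le\eps|t|\big)\le\Big(1-e^{-C(\al,\eta)N\eps^2}\Big)^{1/2}.
\end{equation}
In particular, on $\{|t|\ge\eta M\}$, the law of $\lambda_k(X)$ has a density bounded by $\sqrt{C(\al,\eta)N}/|t|$.
\end{theo}

\begin{remk}\rm
For each $\al$, the order $N\eps^2$ is optimal. Take $X$ diagonal with iid symmetric stable entries, $k=\lceil N/4\rceil$, and $t$ the upper quartile of an entry. Hoeffding's inequality then bounds the complement of the event in (\ref{main}) by $Ce^{-cN\eps^2}$.
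\end{remk}

For the largest eigenvalue and $\al>1$, the restriction on $t$ can be removed, and no feature of $\sigma$ is left in the bound.

\begin{theo}\label{top}
Let $1<\al<2$. For every $N$, every $\al$-stable $X$ in $\mathcal H_N$ with $\E X=0$, every $t\in\R$ and every $0<\eps\le1/2$,
\begin{equation}\label{toplow}
\PP\big(|\lmax(X)-t|>\eps|t|\big)\ge ce^{-CN\eps^2}.
\end{equation}
\end{theo}

With iid symmetric entries, and $t$ a median, the left side of (\ref{toplow}) stays bounded away from zero, so the bound may look very weak. It is nevertheless attained.

\begin{theo}\label{example}
Let $1<\al<2$. Let $X$ be the mean zero $\al$-stable matrix whose L\'evy measure is the image of $Nr^{-1-\al}dr\otimes dv$ under $(r,v)\mapsto-rvv^*$, where $dv$ is the uniform probability on the unit sphere of $\mathbb C^N$. There is $t_N\in[c,C]$ such that, for all $0<\eps\le1/2$,
\begin{equation}\label{topup}
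\PP\big(|\lmax(X)-t_N|>\eps t_N\big)\le Ce^{-cN\eps^2}.
\end{equation}
\end{theo}

\begin{remk}\rm
\begin{itemize}
\item[(i)] Taking $\eps=1/(2\sqrt N)$ in (\ref{toplow}) shows that, for fixed $1<\al<2$, there are no mean zero $\al$-stable matrices $X_N$ and numbers $t_N\ne0$ for which $N^{2/3}(\lmax(X_N)/t_N-1)$ is tight. Since the GUE is a weak limit of such matrices as $\al\to2$, the constants must degenerate in that limit.

\item[(ii)] The ensemble of Theorem \ref{example} is of the type introduced in \cite{Be,Ca}. Its spherical component has mass $N$, so the inequality of \cite{HX} applies only to deviations of order $N^{1/\al}$ or more. The true order of the fluctuations is $N^{-1/2}$.

\item[(iii)] Some centering is necessary, since adding a large multiple of $I$ makes the relative fluctuation arbitrarily small. For $\al\le1$, we do not know whether (\ref{toplow}) holds for all $t$. Theorem \ref{all} gives it for $|t|\ge\eta M$, with $C$ depending also on $\eta$.
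\end{itemize}
\end{remk}

The example relies on skewness. For symmetric matrices, and for the operator norm, the best possible deviation probability is only logarithmically small. We record this more elementary fact for contrast.

\begin{prop}\label{norm}
Let $1<\al<2$, and let $X$ be a mean zero $\al$-stable matrix in $\mathcal H_N$. Let $\Lambda=\|X\|$ or, if $X$ is symmetric, $\Lambda=\lmax(X)$. Then, for every $t\in\R$,
$$\PP\big(|\Lambda-t|>|t|/2\big)\ge c(\ln 2N)^{1-\al}.$$
For both choices of $\Lambda$, the reverse inequality, with $C$ in place of $c$, holds for some symmetric diagonal $X$ and some $t>0$.
\end{prop}

The singular values of a $K\times N$ matrix $Y$ are eigenvalues of $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. Hence Theorem \ref{all} and the lower bound of Proposition \ref{norm} also apply, with $K+N$ in place of $N$, to the square roots of the eigenvalues of the Wishart matrices of \cite[Corollary 1.14]{HX}, when $Y$ is centered.

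\begin{remk}\rm
The proofs borrow several ideas. Dilating independent variables and measuring the cost by the Hellinger affinity is the method of \cite{Ch}. The variables to be dilated are selected by a barrier argument, a technique due to Batson, Spielman and Srivastava \cite{BSS}. We use the potentials $\tr B^{-q}$ of Allen-Zhu, Liao and Orecchia \cite{ALO} and of Lee and Sun \cite{LS}, and we move the barrier along the current summand, as do Cohen, Musco and Pachocki \cite{CMP}. Those works sparsify deterministic sums of positive rank one matrices. Here the summands have arbitrary rank and signature, and the selection must preserve the law of their random coefficients. For iid entries, Rebrova and Vershynin \cite{RV} reduce the norm of a heavy tailed matrix in a different way, by modifying a small submatrix. A random dilation is also the source of the Gaussian edge fluctuations of sparse matrices found by Huang, Landon and Yau \cite{HLY}. Finally, Proposition \ref{norm} combines a one-jump lower bound, as in \cite[Remark 1.15]{HX}, with a standard stable type estimate (see \cite[Chapters 5 and 9]{LT}).
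\end{remk}

\section{Proofs:}

We first work with finite sums whose coefficients have a convenient law. Let $\chi(w)=\min\{1,(w-1)_+\}^2$, and let $W$ have density $c_0\chi(w)w^{-1-\al}$ on $(1,\infty)$. Set
$$\zeta=W\ \ (\al<1),\qquad\zeta=\pm W\ \ (\al=1),\qquad\zeta=W-\E W\ \ (\al>1),$$
where the sign is fair and independent of $W$. The tail of $\zeta$ contains an exact dilated copy of $\zeta$, in the following sense.

\begin{lem}\label{split}
There is $K=K(\al)$ such that, for every $T\ge1$, $\zeta$ has the law of $\theta+bT\zeta'$. Here $\zeta'$ is a copy of $\zeta$ independent of $(\theta,b)$, $b\in\{0,1\}$, $\PP(b=1)=T^{-\al}$, and
$$|\theta|\le KT,\qquad\E\theta^2\le KT^{2-\al},\qquad|\E\theta|\le KT^{1-\al}{\bf 1}_{\{\al<1\}}.$$
If $T=1$, then $\theta=0$.
\end{lem}

\pf{Proof:} The density of $TW$, multiplied by $T^{-\al}$, is $c_0\chi(w/T)w^{-1-\al}$. This is at most the density of $W$, with equality for $w\ge2T$. So $W$ has the law of $(1-b)U+bTW'$, where $b,U,W'$ are independent, $W'$ is a copy of $W$, and $1\le U\le2T$. Moreover,
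$$\E[(1-b)U^j]\le c_0\int_1^{2T}w^{j-1-\al}dw,\qquad j=1,2.$$
Take $\theta=(1-b)U$ if $\al<1$, $\theta=\pm(1-b)U$ if $\al=1$, and $\theta=(1-b)U+(bT-1)\E W$ if $\al>1$. In the last case, $\E\theta=0$ because $\E\zeta=\E\zeta'=0$. The other assertions follow directly. \done

The next proposition is the heart of the paper. A fixed truncation level, combined with the matrix Bernstein inequality, would give it with an extra power of $\ln N$. We avoid this loss by choosing each level after seeing the previous terms.

\begin{prop}\label{dec}
Let $0<\al<2$ and $0<\eta\le1$. Let $A_1,\dots,A_n\in\mathcal H_N$ satisfy $\sum_i|A_i|^\al\preceq I$, and let $\zeta_1,\dots,\zeta_n$ be iid copies of $\zeta$. Then $\sum_i\zeta_iA_i$ has the law of
$$Y+\sum_{i\in J}\zeta_i'T_iA_i,$$
where $Y\in\mathcal H_N$, $J\subset\{1,\dots,n\}$ and $T_i\ge1$ are random, the $\zeta_i'$ are iid copies of $\zeta$ independent of $(Y,J,(T_i))$, and
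$$\|Y\|\le\eta\ \text{ a.s.},\qquad\E|J|\le C(\al,\eta)N.$$
\end{prop}

\pf{Proof:} Discard the zero matrices and replace each $A_i$ by $\mathrm{diag}(A_i,-A_i)$. This doubles the dimension, preserves the hypothesis and the norm of every real linear combination, and makes the spectrum of every such combination symmetric. Let
$$P_i=|A_i|^\al,\qquad a=\eta/2,\qquad p=\min\{\al,2-\al\}\le1.$$
Fix an integer $q\ge1$ with $p(q+1)\ge\al$, and $L\ge1$ such that $(1-y)^{-q}\le1+qy+Ly^2$ for $|y|\le1/2$. Then choose $\delta\in(0,1)$ so that
\begin{equation}\label{delta}
K\delta\le\frac14,\qquad4La\delta^\al\le1,\qquad2LK\delta^{2-\al}+qK\delta^{1-\al}{\bf 1}_{\{\al<1\}}\le\frac a4.
\end{equation}
We will use twice the Lieb--Thirring inequality \cite{LTh}: for $R,H\succeq0$ and any integer $j\ge1$,
\begin{equation}\label{lt}
\tr\big[(R^{1/2}HR^{1/2})^j\big]\le\tr(R^jH^j).
\end{equation}

{\it The construction.} We define positive definite matrices by
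$$B_0=aI,\qquad B_i=B_{i-1}+h_iP_i-\theta_iA_i,$$
with $0<h_i\le a$. Set $Y_i=\sum_{l\le i}\theta_lA_l$. Positivity of $B_i$ gives $Y_i\preceq\eta I$, hence $\|Y_i\|\le\eta$ by the symmetry of the spectrum, and hence $B_i\preceq2I$.

Suppose that $B=B_{i-1}$ has been constructed, and drop the index $i$. Let $R=B^{-1}$, so that $R\succeq I/2$, and let $D=|A|/\|A\|$. Define
$$\gamma=\|R^{1/2}D^pR^{1/2}\|,\qquad x=\|R^{1/2}PR^{1/2}\|,\qquad w=\tr(R^{q+1}P),$$
$$\tau=\delta(1+\gamma)^{-1/p},\qquad T=\max\Big\{1,\frac{\tau}{\|A\|}\Big\},\qquad h=\min\Big\{a,\frac1{4Lx}\Big\}.$$
Given the past, draw $(\theta,b)$ as in Lemma \ref{split} with this value of $T$.

Since $0\preceq D\preceq I$, for every $s\ge p$ we have
\begin{equation}\label{power}
\|R^{1/2}D^sR^{1/2}\|\le\gamma,\qquad\tau^s\gamma\le\delta^s.
\end{equation}
This applies to $s=1$, $s=\al$ and $s=2-\al$. If $T=1$, then $\theta=0$. If $T>1$, then $\|A\|\le T\|A\|=\tau$, so (\ref{power}) and (\ref{delta}) give
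$$|\theta|\,\|R^{1/2}AR^{1/2}\|\le K\tau\gamma\le\frac14,\qquad x\le\tau^\al\gamma\le\delta^\al,\qquad h=a.$$
In both cases $hx\le1/4$. Thus $E=\theta A-hP$ satisfies $\|R^{1/2}ER^{1/2}\|\le1/2$, and $B_i=B-E$ is positive definite.

{\it The potential decreases.} Apply (\ref{lt}) with $H=(I-R^{1/2}ER^{1/2})^{-1}$, and then the definition of $L$. This gives
\begin{equation}\label{expand}
\tr B_i^{-q}\le\tr B^{-q}+q\tr(R^{q+1}E)+L\tr(R^{q+1}ERE).
\end{equation}
Now $ERE\preceq2\theta^2ARA+2h^2PRP$, and $PRP\preceq xP$. Writing $A=P^{1/2}\,\mathrm{sign}(A)\,|A|^{1-\al/2}$ and using (\ref{power}), we also get
$$ARA\preceq\big\||A|^{1-\al/2}R|A|^{1-\al/2}\big\|\,P\preceq\|A\|^{2-\al}\gamma P.$$
If $\al<1$, then moreover $\pm A\preceq\|A\|^{1-\al}P$. Let $\E_i$ denote expectation given the past. When $T>1$, Lemma \ref{split} and (\ref{power}) therefore yield
$$\E_i\theta^2\,\tr(R^{q+1}ARA)\le K\delta^{2-\al}w,\qquad|\E_i\theta|\,|\tr(R^{q+1}A)|\le K\delta^{1-\al}{\bf 1}_{\{\al<1\}}w.$$
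By (\ref{delta}), the terms involving $\theta$ then contribute at most $aw/4=hw/4$ to the expectation of (\ref{expand}). When $T=1$ they vanish. The other terms contribute at most $-qhw+2Lh^2xw\le-hw/2$. Hence
\begin{equation}\label{decr}
\Delta_i:=\tr B_{i-1}^{-q}-\E_i\tr B_i^{-q}\ge\frac{hw}4.
\end{equation}

{\it The decrease bounds the probability that $b=1$.} By (\ref{lt}) and $p(q+1)\ge\al$,
$$\gamma^{q+1}\le\tr(R^{q+1}D^{p(q+1)})\le\tr(R^{q+1}D^\al)=\frac{w}{\|A\|^\al}.$$
Also $\|A\|^\al\le\tr P\le2^{q+1}w$, because $R\succeq I/2$. Consequently,
$$T^{-\al}\le\min\big\{1,\delta^{-\al}\|A\|^\al(1+\gamma)^{q+1}\big\}\le\min\{1,C(\al,\eta)w\}.$$
If $h=a$, then $\Delta_i\ge aw/4$. If $h<a$, then $w\ge2^{-q}\tr(RP)\ge2^{-q}x$ gives $\Delta_i\ge2^{-q}/(16L)$. In either case, $T_i^{-\al}\le C(\al,\eta)\Delta_i$. With $J=\{i:b_i=1\}$, summing over $i$ gives
$$\E|J|=\E\sum_iT_i^{-\al}\le C(\al,\eta)\tr B_0^{-q}=2C(\al,\eta)a^{-q}N.$$

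Finally, let the $\zeta_i'$ be iid copies of $\zeta$, independent of the whole construction. By Lemma \ref{split}, the conditional law of $\theta_i+b_iT_i\zeta_i'$ given $(\theta_l,b_l,\zeta_l')_{l<i}$ is that of $\zeta$. These variables are therefore iid. Returning to the original $A_i$ and taking $Y=\sum_i\theta_iA_i$ completes the proof. \done

\pf{Proof of Theorem \ref{all}:} Replacing $X$ by $-X$ if necessary, and rescaling, we may assume that $t>0$ and $M^\al=c_0/2$.

We first approximate $X$ by finite sums. Choose $\xi_1,\xi_2,\dots$ in $S$ whose empirical measures converge weakly to $\sigma/\sigma(S)$, and set
$$A_{i,n}=\Big(\frac{\sigma(S)}{c_0n}\Big)^{1/\al}\xi_i,\qquad X_n=\sum_{i=1}^n\zeta_iA_{i,n}.$$
Since $\chi=1$ on $[2,\infty)$, we have $\E e^{iu\zeta}=1+c_0\Psi(u)+o(|u|^\al)$ as $u\to0$. So $X_n\to X$ in law, by (\ref{cf}). Moreover, $\|\sum_i|A_{i,n}|^\al\|\to M^\al/c_0=1/2$. For large $n$, Proposition \ref{dec} thus lets us write
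$$X_n=Y+Z,\qquad Z=\sum_{i\in J}\zeta_i'T_iA_{i,n},\qquad\|Y\|\le\frac{\eta M}8,\qquad\E|J|\le C(\al,\eta)N.$$

Next, let $\mathcal A(\kappa)$ be the Hellinger affinity between the laws of $\zeta$ and $(1+\kappa)\zeta$. The square root $f$ of the density of $\zeta$ is Lipschitz, and $f(y)/2+yf'(y)$ is square integrable. This last function is the derivative at $s=0$ of the orbit $e^{s/2}f(e^sy)$ of a unitary group on $L^2(\R)$. It follows that $1-\mathcal A(\kappa)\le C\kappa^2$. As $\mathcal A$ is also continuous and positive, $\mathcal A(\kappa)\ge e^{-C\kappa^2}$ for $0\le\kappa\le12$.

Let $X_n^\kappa=Y+(1+\kappa)Z$. Affinity is multiplicative over product measures, and two laws with affinity $\mathcal A$ are at total variation distance at most $(1-\mathcal A^2)^{1/2}$ (see \cite[Lemma 1.4]{Ch}). Conditioning on $(Y,J,(T_i))$ and then using Jensen's inequality,
\begin{equation}\label{tv}
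d_{TV}(X_n,X_n^\kappa)\le\E\big(1-e^{-2C\kappa^2|J|}\big)^{1/2}\le\big(1-e^{-C(\al,\eta)N\kappa^2}\big)^{1/2}.
\end{equation}

Now put $\eps'=3\eps/2$, $s=(1-\eps')t$ and $\kappa=4\eps'/(1-\eps')$. Then $\kappa\le24\eps\le12$, $(1+\kappa/2)s=(1+\eps')t$, and $\|Y\|\le s/2$. Since $X_n^\kappa=(1+\kappa)X_n-\kappa Y$, Weyl's inequality shows that
$$\lambda_k(X_n)>s\quad\Longrightarrow\quad\lambda_k(X_n^\kappa)>(1+\kappa)s-\frac{\kappa s}2=(1+\eps')t.$$
Therefore
\begin{align*}
\PP\big(|\lambda_k(X_n)-t|<\eps't\big)&\le\PP\big(\lambda_k(X_n^\kappa)>(1+\eps')t\big)-\PP\big(\lambda_k(X_n)>(1+\eps')t\big)\\
&\le d_{TV}(X_n,X_n^\kappa).
\end{align*}
The event on the left corresponds to an open subset of $\mathcal H_N$, so the bound (\ref{tv}) passes to the limit $n\to\infty$. This proves (\ref{main}). The density bound follows from $1-e^{-y}\le y$. \done

To prove Theorem \ref{top}, we must show that $\lmax(X)$ is at least of order $M$ with probability bounded away from zero. This takes two lemmas. From now on, $1<\al<2$ and $\varrho=1-1/\al$. Recall that a real, mean zero $\al$-stable variable is nonnegative with probability at least $\varrho$ (see \cite[Chapter 2]{Z}).

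\begin{lem}\label{jump}
Let $X$ be $\al$-stable with $\E X=0$, let $a>0$, and let $y_n=n\PP(\lmax(X)>n^{1/\al}a)$. Then, for every $n\ge1$,
$$\PP(\lmax(X)>a)\ge\varrho^2\frac{y_n}{1+y_n}.$$
\end{lem}

\pf{Proof:} Let $X_1,\dots,X_n$ be independent copies of $X$. Their sum $\Sigma$ has the law of $n^{1/\al}X$. Let $v_i$ be a measurably chosen unit top eigenvector of $X_i$, and let $\mathcal N$ count the indices $i$ such that
$$\lmax(X_i)>n^{1/\al}a\quad\text{and}\quad v_i^*(\Sigma-X_i)v_i\ge0.$$
Given $X_i$, the variable $v_i^*(\Sigma-X_i)v_i$ is stable with mean zero, possibly degenerate. So $\E\mathcal N\ge\varrho y_n$. Ignoring the second condition gives $\E\mathcal N^2\le y_n+y_n^2$. If $\mathcal N\ge1$, then $\lmax(\Sigma)>n^{1/\al}a$, and $\PP(\mathcal N\ge1)\ge(\E\mathcal N)^2/\E\mathcal N^2$. \done

\begin{lem}\label{scale}
There is $c_1=c_1(\al)>0$ such that every $\al$-stable $X$ with $\E X=0$ satisfies $\PP(\lmax(X)>c_1M)\ge\varrho^2/2$.
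\end{lem}

\pf{Proof:} Assume that $M=1$, and take a unit vector $v$ with $\int v^*|\xi|^\al v\,\sigma(d\xi)=1$. By the spectral theorem and (\ref{levy}), every even function $f\ge0$ with $f(0)=0$ satisfies
\begin{equation}\label{homog}
\int v^*f(u)v\,\nu(du)=\int_0^\infty f(r)\frac{dr}{r^{1+\al}}.
\end{equation}
Write $X=\int u\,\tilde\Pi(du)$, where $\tilde\Pi$ is a compensated Poisson measure with intensity $\nu$. With $g(y)=\max\{-1,\min\{y,1\}\}$, define
$$Z=\int g(u)\,\tilde\Pi(du),\qquad\phi=v+Zv.$$
The jumps $g(u)v$ of $Zv$ have length at most one, and $\int|g(u)v|^2\nu(du)\le C$ by (\ref{homog}). Rosenthal's inequality in Hilbert space \cite{Pi} then bounds each moment of $|\phi|$ independently of $N$ and $\sigma$.

The mixed second and third moments of compensated Poisson integrals are the $\nu$-integrals of the corresponding products. This applies here, by truncating the large jumps of $X$, because $X$ has finite moments of order less than $\al$ and $Z$ has all moments. Since $g(y)y\ge0$ and $g\ge-1$, we obtain
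\begin{align*}
\E[\phi^*X\phi]&=\int v^*\big(2g(u)u+g(u)^2u\big)v\,\nu(du)\\
&\ge\int v^*g(u)u\,v\,\nu(du)=\frac1{2-\al}+\frac1{\al-1}\ge1.
\end{align*}
Let $\Lambda=\max\{\lmax(X),0\}$ and $s=(1+\al)/2$. By H\"older's inequality,
$$1\le\E[\Lambda|\phi|^2]\le C(\E\Lambda^s)^{1/s}.$$
Suppose that $\PP(\Lambda>a)<\varrho^2/2$. Lemma \ref{jump} then gives $\PP(\Lambda>n^{1/\al}a)<1/n$ for all $n$, and so $(\E\Lambda^s)^{1/s}\le Ca$. Hence $a\ge c$, and any $c_1<c$ will do. \done

\pf{Proof of Theorem \ref{top}:} If $|t|\le c_1M/2$, the event in (\ref{toplow}) contains $\{\lmax(X)>c_1M\}$, and Lemma \ref{scale} applies. Otherwise, use Theorem \ref{all} with $\eta=c_1/2$, together with $1-\sqrt{1-y}\ge y/2$. \done

\pf{Proof of Theorem \ref{example}:} By enlarging $C$, we may assume that $N\ge12$. Note that $M=1$, since $\int vv^*dv=I/N$. The idea is that a single jump, however large, typically lowers $\lmax(X)$ by only $O(1/N)$.

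We first locate the upper part of the spectrum. Choose $r_0$ with $r_0^{-\al}/\al=1/16$, and write
$$X=X'+\beta I-X'',\qquad\beta=\frac{r_0^{1-\al}}{\al-1}.$$
Here $X'$ is the compensated sum of the jumps with $r\le r_0$, and $X''\succeq0$ is the sum of the matrices $rvv^*$ with $r>r_0$. The rank of $X''$ is at most a Poisson variable of mean $N/16$, so it exceeds $N/4$ with probability at most $e^{-cN}$.

For a fixed unit vector $e$, we have $\int|v^*e|^{2j}dv\le j!/N^j$. Hence, for $|s|=N/(2r_0)$,
$$\ln\E\exp\{s\,e^*X'e\}\le N\int_0^{r_0}\sum_{j\ge2}\Big(\frac{|s|r}N\Big)^j\frac{dr}{r^{1+\al}}\le CN.$$
A union bound over a $1/4$-net of the unit sphere, of cardinality at most $9^{2N}$, gives $K_1=K_1(\al)\ge\beta$ such that $\PP(\|X'\|>K_1)\le e^{-N}$. Thus the event
$$G=\{\|X'\|\le K_1,\ \mathrm{rank}\,X''\le N/4\}$$
satisfies $\PP(G^c)\le2e^{-cN}$. On $G$, we have $\lmax(X)\le2K_1$ and, by interlacing, at least $3N/4$ eigenvalues of $X$ lie within $2K_1$ of $\lmax(X)$.

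We next bound the effect of one more jump. Let $F(X)$ be $\lmax(X)$ truncated to $[0,2K_1]$, and let
$$d(r,v)=F(X)-F(X-rvv^*).$$
Always, $0\le d\le\min\{r,2K_1\}$. Suppose that $G$ holds, and let $n=\lceil N/2\rceil$, so that $n+1\le3N/4$. Take an orthonormal eigenbasis of $X$. Let $\psi$ be its top vector, let $Q$ be the projection onto the span of the next $n$ vectors, and set
$$z=\frac{|v^*\psi|^2}{|Qv|^2}.$$
Testing $X-rvv^*$ on $\psi$ gives $d\le r|v^*\psi|^2\le rz$. The vector $\phi=\psi-(v^*\psi)Qv/|Qv|^2$ satisfies
$$v^*\phi=0,\qquad|\phi|\ge1,\qquad\phi^*(\lmax(X)I-X)\phi\le2K_1z.$$
Testing on $\phi$ gives $d\le2K_1z$. Altogether, on $G$,
$$d\le\min\{r,2K_1\}\,z\qquad\text{and}\qquad d\le2K_1\min\{z,1\}\le4K_1\ln(1+z).$$
Under $dv$, $z$ is the ratio of an exponential variable to an independent Gamma$(n)$ variable, so it has density $n(1+z)^{-n-1}$. For $|s|\le N/(16K_1)$, we have $e^{|s|d}\le(1+z)^{n/2}$. Since $n\ge6$, it follows that, on $G$,
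\begin{equation}\label{carre}
\int d^2e^{|s|d}\,d\nu\le CN\int_0^\infty\frac{nz^2\,dz}{(1+z)^{n/2+1}}\le\frac CN.
\end{equation}
Off $G$, the same integral is at most $CNe^{2K_1|s|}$.

Wu's modified logarithmic Sobolev inequality \cite{Wu} states that a bounded Poisson functional $H$, whose increment on adding the point $u$ is $D_uH$, satisfies
$$\mathrm{Ent}(e^H)\le\E\Big[e^H\int\big(D_uH\,e^{D_uH}-e^{D_uH}+1\big)\nu(du)\Big].$$
Take $H=sF$. Use $ye^y-e^y+1\le y^2e^{|y|}$, the estimate (\ref{carre}), and $e^{sF}\le e^{2K_1|s|}\E e^{sF}$. For a small enough $c_2=c_2(\al)$ and all $|s|\le c_2N$, this gives
$$\mathrm{Ent}(e^{sF})\le Cs^2\Big(\frac1N+Ne^{4K_1|s|}\PP(G^c)\Big)\E e^{sF}\le\frac{Cs^2}N\E e^{sF}.$$
Herbst's argument yields $\ln\E e^{s(F-\E F)}\le Cs^2/N$ in this range, and hence
$$\PP(|F-\E F|>y)\le2e^{-cN\min\{y,y^2\}},\qquad y>0.$$

Let $t_N=\E F$. Then $t_N\le2K_1$, and $t_N\ge c$ by Lemma \ref{scale}. If $G$ holds and $|F-t_N|\le\eps t_N$, then $F>0$ and so $F=\lmax(X)$. This proves (\ref{topup}). \done

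\pf{Proof of Proposition \ref{norm}:} Rescale so that $\sigma(S)=1$. Let $\ell=\ln2N$, and split the jumps at the norm $\delta=\ell^{-1/\al}$. The compensated large jumps have expected norm at most $2\delta^{1-\al}/(\al-1)$. For the small ones, use the matrix Bernstein inequality \cite{Tr}: a sum of independent centered Hermitian matrices of norm at most $\delta$, whose variance matrix has norm at most $V$, has expected norm at most $C(\sqrt{\ell V}+\ell\delta)$. This passes to compensated Poisson integrals by approximation, and here $V=\delta^{2-\al}/(2-\al)$. Thus
$$\E\|X\|\le C\ell^{1-1/\al}.$$

If $|t|\ge4\E\|X\|$, Markov's inequality shows that the probability to be bounded is at least $1/2$. Otherwise, it is at least $\PP(\Lambda>a)$, with $a=6\E\|X\|$. Apply Lemma \ref{jump} to $X$ if $\Lambda=\lmax(X)$, and to $\mathrm{diag}(X,-X)$ if $\Lambda=\|X\|$. As $n\to\infty$, $y_n$ tends to the L\'evy measure of $\{\lmax>a\}$. In both cases this is at least $a^{-\al}/(2\al)\ge c\ell^{1-\al}$, and the lower bound follows.

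For the converse, we may assume that $N$ is large. Let $m=\lfloor\log_2N\rfloor$, and let $Z_1,\dots,Z_m$ be iid symmetric $\al$-stable variables. Place the $2^m$ sums $\sum_j\pm Z_j$ on the diagonal of $X$, and zeros elsewhere. Then $\lmax(X)=\|X\|=\sum_j|Z_j|$. Take $t=m\E|Z_1|$. Truncating the $|Z_j|$ at the level $m$ and applying Chebyshev's inequality gives
$$\PP\Big(\Big|\sum_j|Z_j|-t\Big|>\frac t2\Big)\le Cm^{1-\al},$$
which is the required bound. \done

\end{document}
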